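\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\tild}{\tilde{d}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Formation-Controlled Dimensionality Reduction\\ and the Topology of the Data Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The formation-controlled model of Jeong, Jung and Lee joins neighbor points by springs and pushes random remote pairs apart. We study its potential for $n$ well-spread points on a compact connected $d$-manifold, with symmetric neighborhoods of at most polylogarithmic size and $O(n)$ remote pairs. Suppose that the manifold embeds smoothly in $\mbR^d$, the spring exponent $q$ is at least $d$, and there are enough remote pairs. Then the minimizers converge, along subsequences and up to translation, to a homeomorphism from the interior of the manifold onto an open subset of $\mbR^d$. The convergence is uniform for $q>d$ and in mean for $q=d\ge2$. Neither flatness nor convexity is needed. For $d-1<q<d$, minimizers can tear even a ball.

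For surfaces mapped to the plane, with $q=2$ and neighborhoods of bounded size, it is enough that the total number of remote pairs grows faster than $\log n$. With order $n$ remote pairs, the minimal potential is $O(1)$ for planar surfaces, of order $\log n$ for spheres, and of order $(n/\log n)^{1/3}$ for all other surfaces. The results hold with probability tending to one. They concern minimizers and other configurations of low potential, not arbitrary equilibria.

\smallskip
\noindent\textbf{Keywords.} Manifold Learning, Formation Control, Topological Embedding, Large Data Limit
\end{abstract}

\tableofcontents

\section{Introduction}
Dimensionality reduction replaces high dimensional data by a picture in a few coordinates. When the data lie on a manifold, the first requirement on this picture is topological: it should neither tear the manifold nor lay two parts of it on top of each other. In other words, it should approximate an embedding.

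The classical guarantees in the intrinsic dimension assume that the manifold is isometric to a Euclidean domain, often a convex one. Guarantees for curved manifolds use extra coordinates or a mesh. This leaves a basic question. Does a simple objective, built from neighbor distances and a few other pairs, select an embedding whenever the topology allows one?

Jeong, Jung and Lee~\cite{JJL} derived a candidate from formation control. Neighbor points interact through springs, and each point repels a few random remote points until their distance reaches a prescribed lower bound. They report nearly perfect trustworthiness and continuity scores. Their analysis treats well-posedness and, without the remote term, convergence to some equilibrium. It does not say what the remote points achieve.

In this paper, we show that the remote points enforce the topology. Let $n$ well-spread points lie on a compact connected $d$-manifold $\mcM$, with symmetric neighborhoods of size about $\kappa\le(\log n)^{O(1)}$. Let $q$ be the spring exponent, let $N=O(n)$ be the \emph{total} number of random pairs, and put
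\[
\Lambda=\frac{N}{\kappa^2+(\log n)^{d-1}}.
\]
Under the precise assumptions of Section~\ref{sec:model}, the following hold with probability tending to one.
\begin{enumerate}[(1)]
\item Suppose that $\mcM$ embeds smoothly in $\mbR^m$. If $q>d$ and $N\to\infty$, or if $q=d=m\ge2$ and $\Lambda\to\infty$, then the minimizers in $\mbR^m$ converge, along subsequences and up to translation, to an embedding of the interior of $\mcM$. The convergence is uniform in the first case and in mean in the second. The same is true of all configurations whose potential has the order of that of a fixed smooth embedding (Theorem~\ref{thm:embed}).
\item For $q=d\ge2$ and bounded $\Lambda$, the last statement is false. For $d-1<q<d$, the minimizers themselves can tear a ball, even when $N$ has order $n$ (Theorem~\ref{thm:sharp}).
\item For $q=d=m=2$ and $\Lambda\to\infty$, the minimal potential divided by $\kappa^2$ is $O(1)$ if $\mcM$ embeds in the plane, has order $\log\Lambda$ if $\mcM$ is a sphere, and has order $\Lambda^{1/3}$ otherwise (Theorem~\ref{thm:surfaces}).
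\end{enumerate}
Thus the exponent $q=2$, which was chosen in~\cite{JJL} for ease of computation, is the critical one for surfaces. The main difficulty at this exponent is that a minimizer depends on the random pairs, and can satisfy any one of them by a thin spike of vanishing cost. Proposition~\ref{prop:collision} controls this effect for all configurations at once, without losing a logarithmic factor.

Section~2 discusses earlier work, and Section~3 fixes the model and the assumptions. Section~4 proves the embedding theorem and its sharpness. Section~5 determines the minimal potential of surfaces. Section~6 gives a consequence for descent with restarts, and Section~7 lists what remains open.

\section{Related Models}
Let $\bfx_1,\dots,\bfx_n\in\mcM\subset\mbR^D$ be the data and $\bfy_1,\dots,\bfy_n\in\mbR^m$ their representation. Isomap and maximum variance unfolding aim at $\Vert\bfy_i-\bfy_j\Vert\approx d_\mcM(\bfx_i,\bfx_j)$, where $d_\mcM$ is the geodesic distance. They are consistent when $\mcM$ is isometric to a convex domain~\cite{BSLT,ACP}. Hessian eigenmaps dispense with convexity but keep flatness~\cite{DG}. Laplacian eigenfunctions and random projections embed curved manifolds, with a bound on $m$ that depends on the geometry~\cite{Bates,BW}. Tutte-type maps are injective in the plane, but require a triangulated disc with a prescribed convex boundary~\cite{Floater}.

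For objectives in a fixed small dimension, much of the recent theory describes failures. Murray and Pickarski~\cite{MP} exhibit discontinuous minimizers of multidimensional scaling. Calder, Huang, Murray and Pickarski~\cite{CHMP} derive a continuum energy for t-SNE which has discontinuous relaxed minimizers when $d=m=1$ and no minimizer when $d>m$. We know of no earlier theorem showing that an attraction--repulsion objective embeds curved manifolds in their intrinsic dimension.

The combination of two-sided local constraints and one-sided remote constraints also occurs in the stochastic proximity embedding of Agrafiotis and Xu~\cite{AX}. In continuum elasticity, Kr\"omer and Valdman~\cite{KV} enforce injectivity by a related penalty over all pairs, together with a second-gradient term. Spikes, and the threshold at which the exponent equals the dimension, are familiar from semi-supervised learning~\cite{ST,CST}.

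Our proofs use several classical ideas: continuity of weakly monotone Sobolev maps~\cite{Manfredi,FG}, symmetrization and bounded differences~\cite{BLM}, the logarithmic energy of a vortex~\cite{BBH}, and the theorems of Borsuk--Ulam and van Kampen~\cite{Matousek,vK}.

\section{Model and Assumptions}\label{sec:model}
Let $\mcM\subset\mbR^D$ be a compact connected smooth $d$-manifold, possibly with boundary. We write $\mu$ for its volume, $B(\bfx,r)$ for geodesic balls, and $u_A$ for the mean of $u$ over $A$. We use freely that $\mu(B(\bfx,r))\asymp r^d$ for $r\le2\diam\mcM$, that the Poincar\'e inequality holds on balls, and the theorems of Rellich and Morrey~\cite{HK}.

Fix $q>1$, $\lambda>0$ and $K\ge1$. The data may depend on $n$. We assume the following.
\begin{itemize}
\item[(A1)] There is $h=h_n$ with $\kappa:=nh^d\le(\log n)^K$ such that every ball of radius $h/8$ contains between $\kappa/K$ and $K\kappa$ data points.
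\item[(A2)] The neighbor sets $\mcN_i$ are symmetric. Two distinct indices are neighbors if $d_\mcM(\bfx_i,\bfx_j)\le h$, and only if $d_\mcM(\bfx_i,\bfx_j)\le Kh$. Their target distance satisfies $0\le d_{ij}\le Kh$.
\item[(A3)] There is a fixed metric $\rho$ on $\mcM$, with $d_\mcM/K\le\rho\le d_\mcM$, such that the lower bounds for non-neighbors satisfy $\rho(\bfx_i,\bfx_j)\le\tild_{ij}\le Kd_\mcM(\bfx_i,\bfx_j)$.
\item[(A4)] There are $N=N_n\le Kn$ independent random pairs $(i_a,j_a)$, called \emph{draws}, and the average of their laws is uniform on $\{1,\dots,n\}^2$. The list $\mcR$ of \emph{remote pairs} consists of the draws whose two ends are neither equal nor neighbors.
\end{itemize}
Assumptions (A1) and (A2) hold, with $\kappa\asymp k$, for symmetrized $k$-nearest neighbors in two standard cases. One is a quasi-uniform sample, with $k$ a large constant. The other, with probability tending to one, is an independent sample from a density bounded above and below, with $C\log n\le k\le(\log n)^{O(1)}$. Assumption (A3), with $\rho$ the distance in $\mbR^D$, covers both choices in~\cite{JJL}: the Euclidean distance and the shortest path distance. Assumption (A4) covers independent uniform pairs, and also a fixed number of independent uniform partners for each point.

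Let $\mcE$ be the set of unordered neighbor pairs. The potential of a configuration $Y=(\bfy_1,\dots,\bfy_n)$ in $\mbR^m$ is
\begin{equation}\label{potential}
\phi(Y)=\sum_{\{i,j\}\in\mcE}\big|d_{ij}-\Vert\bfy_i-\bfy_j\Vert\big|^q+\lambda\sum_{(i,j)\in\mcR}\big(\tild_{ij}-\Vert\bfy_i-\bfy_j\Vert\big)_+^2 .
\end{equation}
For $q=2$, the gradient flow of $\phi/2$ is the symmetric system of~\cite{JJL} with constant remote weight. The neighbor graph is connected, so minimizers exist. We set
\[
E_n=n\kappa h^q=\kappa^2h^{q-d},\qquad L=\kappa^2+(\log n)^{d-1},\qquad\Lambda=N/L .
\]

Throughout, $n$ is large, and the constants $c,C>0$ may depend on $\mcM,m,q,\lambda,K$. A statement holds \emph{with high probability} if it holds on events $\Omega_n$ whose probability tends to one. A statement about sequences is then asserted for every sequence of outcomes in these events.

By (A1), we have $\kappa\ge1/K$ and $h=n^{-1/d+o(1)}$, and a ball of radius $r\in[h/8,\diam\mcM]$ contains $\asymp nr^d$ data points. For scalars or vectors $f=(f_1,\dots,f_n)$, define
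\[
e_i(f)=\frac1{E_n}\sum_{j\in\mcN_i}\Vert f_i-f_j\Vert^q,\qquad\mcD(f)=\sum_{i=1}^ne_i(f).
\]
A remote pair is \emph{violated} if its term in \eqref{potential} is positive. Let $V(Y)$ be the number of violated pairs. Since there are at most $Cn\kappa$ neighbor pairs,
\begin{equation}\label{compare}
\mcD(Y)\le C\big(1+\phi(Y)/E_n\big),\qquad\phi(Y)\le CE_n\big(1+\mcD(Y)\big)+CV(Y).
\end{equation}
We identify a map $F$ on $\mcM$ with the configuration $(F(\bfx_i))_i$. If $\ell_i$ bounds the local Lipschitz constant of $F$ within distance $Kh$ of $\bfx_i$, then
\begin{equation}\label{sampled}
e_i(F)\le\frac Cn\min\big\{\ell_i,\ h^{-1}\sup\Vert F\Vert\big\}^q .
\end{equation}
A smooth embedding $F:\mcM\to\mbR^m$ can be dilated so that $\Vert F(\bfx)-F(\bfx')\Vert\ge Kd_\mcM(\bfx,\bfx')$. It then violates no pair. Hence
\begin{equation}\label{baseline}
\min\phi\le CE_n\quad\text{if $\mcM$ embeds smoothly in $\mbR^m$.}
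\end{equation}

\section{Mathematical Properties of the Model}
We first pass from configurations to functions on $\mcM$. Let $\eta_j(\bfx)=(1-4d_\mcM(\bfx,\bfx_j)/h)_+$ and $w_j=\eta_j/\sum_l\eta_l$, and define the interpolant $If=\sum_jw_jf_j$.

\begin{lem}\label{lem:interp}
The function $If$ is Lipschitz, and
\begin{align}
\Vert If(\bfx)-f_i\Vert^q&\le C\kappa h^{q-d}e_i(f)&&\text{if }d_\mcM(\bfx,\bfx_i)\le h/2,\label{interp1}\\
\Vert\nabla If(\bfx)\Vert^q&\le Ch^{-d}\sum_{i:\,d_\mcM(\bfx,\bfx_i)\le h/2}e_i(f)&&\text{for almost every }\bfx.\label{interp2}
\end{align}
In particular, $\int_\mcM\Vert\nabla If\Vert^q\le C\mcD(f)$.
\end{lem}

\begin{proof}
By (A1), $\sum_l\eta_l\asymp\kappa$. Thus $w_j\le C/\kappa$ and $\Vert\nabla w_j\Vert\le C/(\kappa h)$. At most $C\kappa$ supports contain $\bfx$, and each corresponding index is $i$ or a neighbor of $i$. We apply H\"older's inequality to $If-f_i=\sum_jw_j(f_j-f_i)$ and to its gradient, and obtain
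\[
\Vert If(\bfx)-f_i\Vert^q+h^q\Vert\nabla If(\bfx)\Vert^q\le\frac C\kappa\sum_{j\in\mcN_i}\Vert f_j-f_i\Vert^q=C\kappa h^{q-d}e_i(f).
\]
This gives \eqref{interp1}. Averaging over the at least $\kappa/K$ admissible indices $i$ gives \eqref{interp2}.
\end{proof}

The next four statements treat the critical exponent $q=d\ge2$, for which $E_n=\kappa^2$. The first is a form of the critical Sobolev inequality.

\begin{lem}\label{lem:scales}
Let $q=d\ge2$ and $s_j=2^{1-j}\diam\mcM$. For $u\in W^{1,d}(\mcM)$, let $\theta(s)$ be the supremum, over balls $B$ of radius $s$, of the mean of $\Vert u-u_B\Vert$ on $B$. Then
\begin{equation}\label{hardy}
\sum_{j\ge0}\theta(s_j)^d\le C\int_\mcM\Vert\nabla u\Vert^d .
\end{equation}
Consequently, for every $f$ and every $i$,
\begin{equation}\label{sobolev}
\Vert f_i-(If)_\mcM\Vert\le C\big(L\,\mcD(f)\big)^{1/d}.
\end{equation}
\end{lem}

\begin{proof}
Let $g$ be the decreasing rearrangement of $\Vert\nabla u\Vert$, and let $G(t)=t^{-1}\int_0^tg$. The Poincar\'e inequality gives $\theta(s)\le Cs\,G(cs^d)$. Since $G$ is nonincreasing, the sum in \eqref{hardy} is at most $C\int_0^\infty G^d$. By Hardy's inequality, this is at most $C\int_0^\infty g^d$.

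For \eqref{sobolev}, take $u=If$ and choose $J\le C\log n$ with $h/4<s_J\le h/2$. Comparing the means on successive balls, we get
\[
\Vert u_{B(\bfx_i,s_J)}-u_\mcM\Vert\le C\sum_{j<J}\theta(s_j)\le CJ^{1-1/d}\mcD(f)^{1/d}.
\]
By \eqref{interp1}, $\Vert f_i-u_{B(\bfx_i,s_J)}\Vert^d\le C\kappa\mcD(f)$, and $\kappa\le K\kappa^2$.
\end{proof}

\begin{lem}\label{lem:sampling}
Let $q=d\ge2$. There is $C_1$ with the following property. Fix $t\ge1$ and index sets $U,U'$ such that $\bar X:=N|U||U'|/n^2\ge C_1tL$. With probability at least $1-e^{-\bar X/1024}$, the following holds for all $f,g\in[0,1]^n$ with $\mcD(f),\mcD(g)\le t$. If the averages of $f$ over $U$ and of $g$ over $U'$ are at least $3/4$, then at least $\bar X/4$ draws satisfy
\[
(i_a,j_a)\in U\times U',\qquad f_{i_a}>0,\qquad g_{j_a}>0 .
\]
\end{lem}

\begin{proof}
Put $\xi_a=\mathbf 1_{U\times U'}(i_a,j_a)\,(f_{i_a}+g_{j_a}-1)\in[-1,1]$. The number of draws in question is at least $\sum_a\xi_a$, and $\sum_a\mbE\xi_a\ge\bar X/2$ by (A4). It therefore suffices to bound the probability that $Z:=\sup_{f,g}\sum_a(\mbE\xi_a-\xi_a)$ exceeds $\bar X/4$.

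Let $\tau=1/64$, and let $\epsilon_a$ be independent random signs. By symmetrization,
\[
\mbE e^{\tau Z}\le\mbE e^{2\tau S},\qquad S=\sup_{f,g}\sum_a\epsilon_a\xi_a .
\]
We condition on the draws. Let $X$ of them lie in $U\times U'$, and let $\sum'$ denote summation over these.

Write $\partial f$ for the vector with entries $\kappa^{-2/d}(f_i-f_j)$, $j\in\mcN_i$, so that $\Vert\partial f\Vert_d^d=\mcD(f)$. Let $d'=d/(d-1)\le2$. By \eqref{sobolev} and the Hahn--Banach theorem, there are vectors $G_i$ with
\[
f_i-(If)_\mcM=\langle G_i,\partial f\rangle\quad\text{for all }f,\qquad\Vert G_i\Vert_{d'}\le CL^{1/d}.
\]
Jensen's inequality in each coordinate $l$ gives
\[
\mbE_\epsilon\Big\Vert{\sum}'\epsilon_aG_{i_a}\Big\Vert_{d'}^{d'}\le\sum_l\Big({\sum}'G_{i_a}(l)^2\Big)^{d'/2}\le{\sum}'\Vert G_{i_a}\Vert_{d'}^{d'}\le CXL^{d'/d}.
\]
The same holds for the ends $j_a$. Since $|(If)_\mcM+(Ig)_\mcM-1|\le1$, we conclude that
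\[
\mbE_\epsilon S\le\sqrt X+C(tL)^{1/d}X^{1-1/d}\le\tau X+CtL .
\]
Now $S$ depends on $X$ signs, and changing one of them changes $S$ by at most $2$. The bounded differences inequality yields $\mbE_\epsilon e^{2\tau S}\le\exp(4\tau^2X+CtL)$. Finally, $X$ is a sum of independent indicators with mean $\bar X$, so $\mbE e^{4\tau^2X}\le e^{8\tau^2\bar X}$. Hence
\[
\mathbb P(Z>\bar X/4)\le\exp\big(CtL+\bar X/512-\bar X/256\big)\le e^{-\bar X/1024}
\]
when $C_1$ is large.
\end{proof}

We now show that the remote pairs detect every substantial overlap. The key observation is that a set on which a configuration of energy $t$ is nearly constant can be replaced by only $t$ cells of equal size, with comparable total volume. There are few enough such unions for a union bound.

\begin{prop}\label{prop:collision}
Let $q=d\ge2$. There are $C_0,c_0>0$ such that, with probability at least $1-1/n$, the following holds for every configuration $Y$, with $u=IY$. Let $b>0$ and $t\ge1$ satisfy $\mcD(Y)\le tb^d$. Suppose that measurable sets $A\subset B(\bfx,b)$, $A'\subset B(\bfx',b)$ and points $\bfp,\bfp'\in\mbR^m$ satisfy
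\[
\Vert u-\bfp\Vert\le b\ \text{ on }A,\qquad\Vert u-\bfp'\Vert\le b\ \text{ on }A',\qquad\rho(\bfx,\bfx')\ge\Vert\bfp-\bfp'\Vert+12b .
\]
If $\Lambda\mu(A)\mu(A')\ge C_0t$, then $\phi(Y)\ge c_0b^2N\mu(A)\mu(A')$.
\end{prop}

\begin{proof}
We may take $t$ to be an integer. For each scale $s\in\{h,2h,4h,\dots\}$ with $s\le\diam\mcM$, fix the Voronoi partition of a maximal $s$-separated set. Each cell $Q$ has a center $\bfz$ with $B(\bfz,s/2)\subset Q\subset B(\bfz,s)$. There are at most $Ch^{-d}\le Cn$ cells in all.

First, we define the event. Consider all triples $(t,U,U')$ in which each of $U,U'$ consists of the data in $t$ cells, and $\bar X\ge C_2tL$. For a given $t$ there are at most $(Cn)^{2t}$ of them, and $L\ge\log n$. If $C_2\ge C_1$ is large, the conclusion of Lemma~\ref{lem:sampling} holds for all these triples with probability at least $1-1/n$.

Next, we construct $U$ from $A$. We choose a small $\eta$, then $\eta'$ small in terms of $\eta$, and then a large $C_0$. Let $s$ be the largest scale with $s^d\le\eta'\mu(A)/t$. Since $1/\Lambda\ge h^d/K^2$, we have $\mu(A)/t\ge cC_0h^d$. Also $\mu(A)\le\min\{Cb^d,\mu(\mcM)\}$. Thus $s$ exists and
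\[
Kh\le s\le b/2,\qquad s^d\ge2^{-d}\eta'\mu(A)/t .
\]
For a cell $Q$ of this scale with center $\bfz$, let $\bar u(Q)=u_{B(\bfz,2s)}$, and let $e(Q)$ be the sum of $e_i(Y)$ over $\bfx_i\in B(\bfz,3s)$. Then $\sum_Qe(Q)\le Ctb^d$. We claim that
\begin{equation}\label{cellpoincare}
\int_{B(\bfz,2s)}\Vert u-\bar u(Q)\Vert^d\le Cs^de(Q),\qquad\sum_{\bfx_i\in Q}\Vert\bfy_i-\bar u(Q)\Vert^d\le Cns^de(Q).
\end{equation}
The first bound follows from the Poincar\'e inequality and \eqref{interp2}. For the second, \eqref{interp1} gives
\[
\Vert\bfy_i-\bar u(Q)\Vert^d\le C\kappa e_i(Y)+Ch^{-d}\int_{B(\bfx_i,h/2)}\Vert u-\bar u(Q)\Vert^d .
\]
We sum over $i$, using that these balls overlap at most $C\kappa$ times and that $\kappa=nh^d\le ns^d$.

Call $Q$ \emph{calm} if $e(Q)\le\eta b^d$. The other cells have total volume at most $Cs^dt/\eta\le C\eta'\mu(A)/\eta$. By \eqref{cellpoincare}, the points at which $u$ differs by more than $b/2$ from the value $\bar u$ of their cell have volume at most $Cs^dt\le C\eta'\mu(A)$. Hence at least half of $A$ lies in calm cells with $\Vert\bar u(Q)-\bfp\Vert\le3b/2$. At least $c\mu(A)/s^d\ge t$ such cells meet $A$. Let $U$ consist of the data in $t$ of them. These data lie in $B(\bfx,2b)$, and $|U|\ge c\eta'n\mu(A)$. Put
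\[
f_i=\min\big\{1,(3-\Vert\bfy_i-\bfp\Vert/b)_+\big\}.
\]
Then $\mcD(f)\le t$. In a chosen cell, $f_i<1$ implies $\Vert\bfy_i-\bar u(Q)\Vert>b/2$. By \eqref{cellpoincare}, this happens for a fraction at most $C\eta\le1/4$ of the points. So the average of $f$ over $U$ is at least $3/4$.

Finally, construct $U'$ and $g$ from $A'$ and $\bfp'$ in the same way. Then
\[
\bar X\ge c\eta'^2N\mu(A)\mu(A')\ge c\eta'^2C_0tL\ge C_2tL .
\]
Therefore at least $\bar X/4$ draws $(i,j)$ satisfy
\[
\Vert\bfy_i-\bfy_j\Vert\le\Vert\bfp-\bfp'\Vert+6b,\qquad\rho(\bfx_i,\bfx_j)\ge\Vert\bfp-\bfp'\Vert+8b>Kh .
\]
Each of them is a remote pair and contributes at least $4\lambda b^2$ to $\phi$.
\end{proof}

The first consequence is a statement at finite $n$. At a suitable small scale, a configuration of low potential has no tear and no overlap anywhere.

\begin{thm}\label{thm:finite}
Assume \textup{(A1)--(A4)}, with $q=d\ge2$, any $m$, and $\Lambda$ larger than a constant. With probability at least $1-1/n$, the following holds whenever $\phi(Y)\le T\kappa^2$ and $1\le T\le\log\Lambda$. Put $\varepsilon=C(T/\log\Lambda)^{1/d}$. There is $s\in[\Lambda^{-1/(4d)},\Lambda^{-1/(8d)}]$ such that the continuous map $v(\bfx)=(IY)_{B(\bfx,s)}$ satisfies, for all $\bfx,\bfx'\in\mcM$,
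\[
\frac1{\mu(B(\bfx,s))}\int_{B(\bfx,s)}\Vert IY-v(\bfx)\Vert\le\varepsilon,\qquad\Vert v(\bfx)-v(\bfx')\Vert\ge\rho(\bfx,\bfx')-24\varepsilon .
\]
\end{thm}

\begin{proof}
By \eqref{compare}, $\mcD(Y)\le CT$. The given range contains at least $c\log\Lambda$ of the scales $s_j$. By \eqref{hardy}, one of them has $\theta(s)\le\varepsilon$, which is the first inequality. The map $v$ is continuous because geodesic spheres have measure zero.

Suppose that the second inequality fails at $\bfx,\bfx'$. Take $b=2\varepsilon$, $\bfp=v(\bfx)$ and $\bfp'=v(\bfx')$. We may assume $b^d\ge T/\log\Lambda$. Then $s\le b$, and $\mcD(Y)\le tb^d$ with $t=C\log\Lambda$. Let $A$ be the part of $B(\bfx,s)$ on which $\Vert IY-\bfp\Vert\le b$, and define $A'$ likewise. By Markov's inequality, each fills at least half of its ball. Thus $\Lambda\mu(A)\mu(A')\ge c\Lambda^{1/2}\ge C_0t$. Since $N\ge\kappa^2\Lambda$, Proposition~\ref{prop:collision} gives
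\[
\phi(Y)\ge c\kappa^2\Lambda^{1/2}(\log\Lambda)^{-2/d}>\kappa^2\log\Lambda,
\]
a contradiction.
\end{proof}

Maps in $W^{1,d}$ need not be continuous. When $m=d$, the lower bound on distances supplies the missing continuity.

\begin{lem}\label{lem:continuous}
Let $d\ge2$, and let $y\in W^{1,d}(\mcM;\mbR^d)$ satisfy $\Vert y(\bfx)-y(\bfx')\Vert\ge\rho(\bfx,\bfx')$ for all $\bfx,\bfx'$ in a set of full measure. Then $y$ has a representative that is continuous on the interior of $\mcM$.
\end{lem}

\begin{proof}
We work in an interior chart, with concentric Euclidean balls $B_r$, $r\le R$. Choose smooth maps $y_l\to y$ in $W^{1,d}(B_R)$ and almost everywhere. Along a subsequence, for almost every $r$, they converge in $W^{1,d}(\partial B_r)$, and hence uniformly on $\partial B_r$. For almost every $r$, the continuous limit on $\partial B_r$ inherits the lower bound and so is injective. Its image $\Gamma$ satisfies
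\begin{equation}\label{away}
\dist(y(\bfx),\Gamma)\ge c\dist(\bfx,\partial B_r)\quad\text{for almost every }\bfx\in B_r .
\end{equation}
By the Jordan--Brouwer theorem, $\mbR^d\setminus\Gamma$ has one bounded component $G$, and $y|_{\partial B_r}$ has degree $\pm1$ about the points of $G$. Take $\chi\in C_c(G)$ with integral one. For large $l$, the degree formula gives $\int_{B_r}\chi(y_l)\det\nabla y_l=\pm1$. The determinants converge in $L^1$, so the same identity holds for $y$. In particular, $y$ maps a subset of $B_r$ of positive measure into $G$.

Let $r'<r$ and $\delta=c(r-r')$. By \eqref{away}, the Sobolev function $\min\{1,\dist(y,\mbR^d\setminus G)/\delta\}$ equals $\mathbf 1_G(y)$ almost everywhere on $B_{r'}$. A Sobolev function on a ball with values in $\{0,1\}$ is constant. Letting $r'\to r$, we find that $y\in G$ almost everywhere on $B_r$.

Since $G$ lies in the convex hull of $\Gamma$, the essential oscillation $\omega(r)$ of $y$ on $B_r$ is at most $\diam\Gamma$. Morrey's inequality on the sphere gives $\omega(r)^d\le Cr\int_{\partial B_r}\Vert\nabla y\Vert^d$. As $\omega$ is nondecreasing, integration against $dr/r$ yields
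\[
\omega(r)^d\log(R/r)\le C\int_{B_R}\Vert\nabla y\Vert^d .
\]
The center was arbitrary, so $y$ has a continuous representative.
\end{proof}

Let $y$ be continuous on the interior of $\mcM$. We say that configurations $Y^n$ \emph{converge in mean} to $y$ if $n^{-1}\sum_{\bfx_i\in\mcM'}\Vert\bfy_i^n-y(\bfx_i)\Vert\to0$ for every compact subset $\mcM'$ of the interior.

\begin{thm}\label{thm:embed}
Assume \textup{(A1)--(A4)} and one of the conditions
\[
\textup{(a)}\ \ q>d\text{ and }N\to\infty,\qquad\qquad\textup{(b)}\ \ q=d=m\ge2\text{ and }\Lambda\to\infty .
\]
With high probability, every sequence of configurations with $\phi(Y^n)=O(E_n)$ has the following property. After translations, each subsequence has a further subsequence that converges to a map $y\in W^{1,q}(\mcM;\mbR^m)$. This map is continuous on the interior of $\mcM$ and satisfies there
\begin{equation}\label{expansive}
\Vert y(\bfx)-y(\bfx')\Vert\ge\rho(\bfx,\bfx').
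\end{equation}
Thus $y$ is a homeomorphism of the interior onto its image, which is open if $m=d$. In case \textup{(b)}, the convergence is in mean. In case \textup{(a)}, $y$ embeds all of $\mcM$ and $\max_i\Vert\bfy_i^n-y(\bfx_i)\Vert\to0$.

If $\mcM$ embeds smoothly in $\mbR^m$, these conclusions apply to the minimizers of $\phi$.
\end{thm}

\begin{proof}
Translate so that $u_n=IY^n$ has mean zero. By \eqref{compare} and Lemma~\ref{lem:interp}, the sequence $u_n$ is bounded in $W^{1,q}$. We pass to a subsequence that converges to some $y$, weakly in $W^{1,q}$ and strongly in $L^q$.

(a) By Morrey's inequality, $u_n\to y$ uniformly. Since $\kappa h^{q-d}\to0$, \eqref{interp1} gives the convergence at all data points. Cover $\mcM$ by $C\delta^{-d}$ balls of radius $\delta=N^{-1/(4d)}\ge h$. The probability that the product of some two of them contains no draw is at most $C\sqrt Ne^{-c\sqrt N}$. Outside this event, any $(\bfx,\bfx')$ with $\bfx\ne\bfx'$ is a limit of remote pairs. Each remote pair is violated by at most $(\phi(Y^n)/\lambda)^{1/2}$, which tends to zero because $E_n\to0$. This proves \eqref{expansive} on $\mcM$.

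(b) Let $v_n$ be given by Theorem~\ref{thm:finite}. The operators that average over balls are uniformly bounded on $L^1$, and tend strongly to the identity as the radius tends to zero. Hence $v_n\to y$ in $L^1$, and almost everywhere along a subsequence. Since $\varepsilon\to0$, \eqref{expansive} holds on a set of full measure. By Lemma~\ref{lem:continuous}, $y$ is continuous on the interior, and \eqref{expansive} holds throughout the interior. Lastly, we average \eqref{interp1} over $B(\bfx_i,h/2)$ and use the uniform continuity of $y$ near $\mcM'$. This gives
\[
\frac1n\sum_{\bfx_i\in\mcM'}\Vert\bfy_i^n-y(\bfx_i)\Vert^q\le Ch^q\mcD(Y^n)+C\int_\mcM\Vert u_n-y\Vert^q+o(1)\longrightarrow0 .
\]
The assertion about minimizers follows from \eqref{baseline}.
\end{proof}

We turn to sharpness. For $q=d\ge2$, let $\sigma=n^{-4/(5d)}$ and define the \emph{spike} at $\bfz$ by
\[
\psi_\bfz(\bfx)=\min\Big\{1,\Big(\frac{\log(\sigma/d_\mcM(\bfx,\bfz))}{\log(\sigma/h)}\Big)_+\Big\}.
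\]
Here $\log(\sigma/h)\asymp\log n$, so \eqref{sampled} gives $\mcD(\psi_\bfz)\le C(\log n)^{1-d}$. If $\psi$ is a sum of $V$ spikes with disjoint supports, each neighbor pair meets at most two of the supports. Therefore
\begin{equation}\label{spikes}
\mcD(\psi)\le CV(\log n)^{1-d}.
\end{equation}

\begin{lem}\label{lem:repair}
Let $q=d\ge2$ and $N\le n^{1/3}$, and fix $R$. With high probability, every configuration $Y$ with $\max_i\Vert\bfy_i\Vert\le R$ can be changed, at $o(n)$ points and by bounded amounts, into a configuration $Y'$ with
\[
\phi(Y')\le C_R\,\kappa^2\big(1+\mcD(Y)+V(Y)/L\big).
\]
\end{lem}

\begin{proof}
If $\kappa^2\ge(\log n)^{d-1}$, take $Y'=Y$ and use \eqref{compare}. Otherwise $L\le2(\log n)^{d-1}$. By (A4), the probability that two of the $2N$ ends of the draws lie within $2\sigma$ of each other is at most $CN^2\sigma^d\to0$. Outside this event, let $\psi$ be the sum of the spikes at the first ends of the violated pairs. Add to $Y$ the product of $\psi$ and a fixed vector of length $2R+K\diam\mcM$. No pair is violated afterwards, and at most $CNn\sigma^d=o(n)$ points move. The bound follows from \eqref{compare} and \eqref{spikes}.
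\end{proof}

\begin{thm}\label{thm:sharp}
Let $m=d\ge2$.
\begin{enumerate}[(i)]
\item Assume \textup{(A1)--(A4)}, $q=d$ and $\Lambda=O(1)$. With high probability, there are configurations with $\phi=O(E_n)$ that converge in mean to a constant map.
\item Let $d-1<q<d$, and fix $K$. There is a manifold $\mcM$, diffeomorphic to the closed $d$-ball, with the following property. If \textup{(A1)--(A4)} hold and $N\ge n/K$, then with high probability no subsequence of minimizers converges in mean to a map that is continuous on the interior.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Apply Lemma~\ref{lem:repair} to $Y=0$, for which $V(Y)\le N=O(L)$.

(ii) For small $l>0$, put $\varepsilon=l^{(q+1)/(q+1-d)}\le l$. Let $\mcM$ be the ball $0\le r\le1+l$ with the metric $dr^2+a(r)^2g_{S^{d-1}}$, embedded isometrically in some $\mbR^D$. The smooth function $a$ equals $r$ near $0$, is within a factor two of $\min\{r,1-r+\varepsilon\}$ on $[0,1]$, and equals $\varepsilon$ on $[1,1+l]$. So $\mcM$ is a flask with a thin neck.

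The volume of $\mcM$ is of order one. Thus the assumptions can be met, with $\rho=d_\mcM$, for a value of $K$ independent of $l$. For large $n$, the constants in \eqref{sampled}, in Lemma~\ref{lem:interp} and in the spring part of \eqref{compare} are independent of $l$, since they involve only balls of radius $O(h)$. Below, $c$ and $C$ are independent of $l$.

First, we bound the minimum. Put $R(r)=1+l+\varepsilon-r\ge a(r)/2$, and let $F(r,\omega)=CR(r)\omega$ for $\omega\in S^{d-1}$, with any choice of $\omega$ at $r=0$. We have
\[
\Vert R(r)\omega-R(r')\omega'\Vert^2=(r-r')^2+R(r)R(r')\Vert\omega-\omega'\Vert^2\ge c\,d_\mcM\big((r,\omega),(r',\omega')\big)^2 .
\]
So $F$ violates no pair if its constant is large. Its local Lipschitz constant is at most $CR/a$. Since $q<d$, \eqref{sampled} gives
\[
\limsup_n\mcD(F)\le C\int_0^{1+l}R^qa^{d-1-q}\,dr\le C\big(1+l^{q+1}\varepsilon^{d-1-q}\big)=2C .
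\]
Suppose that minimizers $Y^n$ converge in mean, along a subsequence, to a map $y$ that is continuous on the interior. Then $IY^n\to y$ locally in $L^1$, and lower semicontinuity gives $\int_\mcM\Vert\nabla y\Vert^q\le C$.

Next, we show that $y$ satisfies \eqref{expansive}. By Chernoff's bound, a fixed set of at most $\delta'n$ indices meets more than $\delta N$ draws with probability at most $(2e\delta'/\delta)^{\delta N}$. This is below $4^{-n}$ if $\delta'$ is small in terms of $\delta$ and $K$. By a union bound and a diagonal argument, two facts hold with high probability. Every set of $o(n)$ indices meets only $o(N)$ draws. Also, each product of two balls from a countable basis contains a positive proportion of the draws.

If \eqref{expansive} failed, it would fail by a fixed margin on one such product. By convergence in mean, all draws in this product that avoid some set of $o(n)$ indices would be violated by half that margin. Then $\phi(Y^n)/n$ would stay bounded below, whereas $\phi(Y^n)=O(E_n)=o(n)$.

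Finally, let $1\le r_0<1+l$. By invariance of domain, the boundary of $y(\{r\le r_0\})$ lies in $y(\{r=r_0\})$. The latter set therefore has diameter at least $1/K$. Since $q>d-1$, Morrey's inequality on a sphere of radius $\varepsilon$ gives $\int_{\{r=r_0\}}\Vert\nabla y\Vert^q\ge c\varepsilon^{d-1-q}$ for almost every $r_0$. Hence
\[
\int_\mcM\Vert\nabla y\Vert^q\ge c\,l\,\varepsilon^{d-1-q}=c\,l^{-q},
\]
which is a contradiction for small $l$.
\end{proof}

\section{Minimal Potential of Surfaces}
In this section $q=d=m=2$, which is the default model applied to a surface. We call $\mcM$ \emph{planar} if it embeds smoothly in $\mbR^2$. We use van Kampen's theorem in the following form: every continuous map of the graph $K_{3,3}$ to the plane sends some two disjoint edges to intersecting sets~\cite{vK,Matousek}. The next lemma turns this into a bound on areas.

\begin{lem}\label{lem:crossing}
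Suppose that $\mcM$ is neither planar nor diffeomorphic to the sphere. There are $b,c>0$ with the following property. Let $T\ge1$, and let $u:\mcM\to\mbR^2$ be Lipschitz with $\int_\mcM\Vert\nabla u\Vert^2\le T$. Then there are a point $\bfp\in\mbR^2$ and sets $A\subset B(\bfz,b)$, $A'\subset B(\bfz',b)$ such that
\[
\rho(\bfz,\bfz')\ge12b,\qquad\Vert u-\bfp\Vert\le b\ \text{ on }A\cup A',\qquad\mu(A)\mu(A')\ge cT^{-2}.
\]
\end{lem}

\begin{proof}
By the classification of surfaces, the interior of $\mcM$ contains a M\"obius band or a punctured torus. Hence it contains a copy of $K_{3,3}$ with Lipschitz edges $\gamma_e:[0,1]\to\mcM$. Let $\Pi$ be the nearest point projection onto $\mcM$, which is a smooth submersion near this graph. To the vertices $\alpha$ we attach independent vectors $\xi_\alpha$, uniform in a small ball of $\mbR^D$ about the origin. For an edge $e$ from $\alpha$ to $\beta$, put
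\[
\Gamma_e(t)=\Pi\big(\gamma_e(t)+(1-t)\xi_\alpha+t\xi_\beta\big).
\]
These curves form a random continuous image of $K_{3,3}$, and they have bounded speed. Each $\Gamma_e(t)$ has density at most $C$, because one of $t$ and $1-t$ is at least $1/2$. The curves of two disjoint edges are independent, and they stay at $\rho$-distance at least $13b$ for some fixed $b>0$.

Let $\bfz$ range over a finite $b/2$-net of $\mcM$, and let $\bfp$ range over $(b/2)\mathbb Z^2$. Define
\[
f_{\bfz,\bfp}(\bfx)=\Big(1-\frac{\max\{d_\mcM(\bfx,\bfz),\Vert u(\bfx)-\bfp\Vert\}}b\Big)_+ .
\]
Let $A_{\bfz,\bfp}=\{f_{\bfz,\bfp}>0\}$ and $W_{\bfz,\bfp}=\int_{A_{\bfz,\bfp}}(1+\Vert\nabla u\Vert^2)$. These sets have bounded overlap, so $\sum W_{\bfz,\bfp}\le CT$.

Let $P_{e,\bfz,\bfp}$ be the probability that $f_{\bfz,\bfp}$ reaches $1/2$ on $\Gamma_e$. A nonnegative Lipschitz function $g$ on $[0,1]$ satisfies $\max g\le\int_0^1(g+|g'|)$. We apply this to $g=f_{\bfz,\bfp}\circ\Gamma_e$ and take expectations. The bounds on speed and density give
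\[
P_{e,\bfz,\bfp}\le C\int_{A_{\bfz,\bfp}}(1+\Vert\nabla u\Vert)\le C\big(\mu(A_{\bfz,\bfp})W_{\bfz,\bfp}\big)^{1/2}.
\]
By van Kampen's theorem, there are always disjoint edges $e,e'$ and times $t,t'$ with $u(\Gamma_e(t))=u(\Gamma_{e'}(t'))$. Choose $\bfp$ within $b/2$ of this value, and $\bfz,\bfz'$ within $b/2$ of $\Gamma_e(t),\Gamma_{e'}(t')$. Then $\rho(\bfz,\bfz')\ge12b$, and both $f_{\bfz,\bfp}$ and $f_{\bfz',\bfp}$ reach $1/2$ on their curves. Let $H$ be the largest value of $\mu(A_{\bfz,\bfp})\mu(A_{\bfz',\bfp})$ over all triples with $\rho(\bfz,\bfz')\ge12b$. Summing over these triples and over disjoint edges, and using independence, we obtain
\[
1\le\sum P_{e,\bfz,\bfp}P_{e',\bfz',\bfp}\le CH^{1/2}\sum_{\bfz,\bfz',\bfp}\big(W_{\bfz,\bfp}W_{\bfz',\bfp}\big)^{1/2}\le CH^{1/2}T .
\]
The last step uses that the net has a bounded number of points.
\end{proof}

\begin{thm}\label{thm:surfaces}
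Assume \textup{(A1)--(A4)}, $q=d=m=2$ and $\Lambda=N/(\kappa^2+\log n)\to\infty$. With high probability,
\begin{enumerate}[(i)]
\item $\min\phi\le C\kappa^2$ if $\mcM$ is planar;
\item $\min\phi\asymp\kappa^2\log\Lambda$ if $\mcM$ is diffeomorphic to the sphere;
\item $\min\phi\asymp\kappa^2\Lambda^{1/3}$ in all other cases.
\end{enumerate}
For $\kappa\asymp1$ and $N\asymp n$, these orders are $O(1)$, $\log n$ and $(n/\log n)^{1/3}$.
\end{thm}

\begin{proof}
Part (i) is \eqref{baseline}.

\smallskip
\emph{Lower bounds.} Let $\eta>0$ be a small constant. For the sphere, suppose that $\phi(Y)\le\eta\kappa^2\log\Lambda$. Theorem~\ref{thm:finite} provides a continuous map $v:\mcM\to\mbR^2$ with $\varepsilon=C\eta^{1/2}$. By the Borsuk--Ulam theorem, $v$ identifies two points that are antipodal under a fixed diffeomorphism with $S^2$. Their $\rho$-distance is at least $c$, so $24\varepsilon\ge c$. This is false for small $\eta$.

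In case (iii), suppose that $\phi(Y)\le T\kappa^2$ with $T=\eta\Lambda^{1/3}$. Then $\mcD(Y)\le CT$. Lemma~\ref{lem:crossing}, applied to $IY$, gives sets with
\[
\Lambda\mu(A)\mu(A')\ge c\Lambda T^{-2}=c\eta^{-3}T .
\]
For small $\eta$, Proposition~\ref{prop:collision} applies with $t=CT$ and $\bfp'=\bfp$. It yields $\phi(Y)\ge c\eta^{-3}T\kappa^2>T\kappa^2$, a contradiction.

\smallskip
\emph{A test map for the sphere.} Let $\Delta\subset\mathbb C$ be the closed unit disc. Polar coordinates give a Lipschitz surjection $\pi:\Delta\to\mcM$ that collapses $\partial\Delta$ to a point $\bfx_0$. Put $F=R\pi^{-1}$, with any choice of preimage at $\bfx_0$. For a large constant $R$, no pair is violated. The local Lipschitz constant of $F$ is at most $C/d_\mcM(\cdot,\bfx_0)$, so $\mcD(F)\le C\log n$ by \eqref{sampled}.

\smallskip
\emph{A test map in case} (iii). Triangulate $\mcM$, and glue the triangles only along a spanning tree of the dual graph. The result is a disc. We thus get a Lipschitz surjection $\pi:\Delta\to\mcM$ that is bi-Lipschitz on each triangle and identifies only points of $\partial\Delta$.

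Let $w=\Lambda^{-1/3}$, and write points of $\Delta$ as $r\,\mathrm e(\vartheta)$, where $0\le\vartheta\le1$ and $\mathrm e(\vartheta)$ is the point of the unit circle after $\vartheta$ turns. Let $\beta(\vartheta)=\min\{\vartheta/w,1\}$. We define $G:\Delta\to\mathbb C$ as follows.
\begin{itemize}
\item For $r\le1-2w$, let $G=g(r)\mathrm e(\vartheta)$. Here $g(r)=r$ up to $r=1-3w$, and then $g$ increases linearly to $g(1-2w)=2$.
\item For $r=1-2w+\tau w$ with $0\le\tau\le1$, let $G=2\,\mathrm e\big((1-\tau)\vartheta+\tau\beta(\vartheta)\big)$.
\item For $r\ge1-w$, let $G=2$ if $\vartheta\notin(0,w)$ or $r=1$. This leaves the coordinate square $[1-w,1]\times[0,w]$, on whose boundary $G$ is already defined and continuous. Extend $G$ constantly along rays from the center $z_0$ of the square, and put $G(z_0)=2$.
\end{itemize}
Since $G$ is constant on $\partial\Delta$, the relation $F\circ\pi=RG$ defines a map $F$ on $\mcM$. Put $\bfx_0=\pi(z_0)$, $S=\pi(\{r>1-3w\})$ and $S'=\pi(\{r>1-2w\})$. Away from $\bfx_0$, the local Lipschitz constant of $F$ is at most
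\[
C\big(w^{-1}\mathbf 1_{\overline S}+1/d_\mcM(\cdot,\bfx_0)\big).
\]
The set $S$ lies within $Cw$ of a fixed finite graph, and $w\ge h$. Hence at most $Cnw$ data points lie within $Kh$ of $\overline S$, and $\mcD(F)\le C(w^{-1}+\log n)$.

On $\{r\le1-2w\}$, the map $G(z)-z$ is the gradient of a convex function, so $G$ decreases no distance there. Moreover, $\Vert F\Vert\le R$ outside $S$, while $\Vert F\Vert=2R$ on $S'$. For a large constant $R$, every violated pair therefore has both ends in $S$ and at least one end in $S'$. By Chernoff's bound, with high probability the number of draws with both ends in $S$ is at most
\begin{equation}\label{count}
CNw^2=CL\Lambda^{1/3}.
\end{equation}

\smallskip
\emph{Upper bounds for $N\le n^{1/3}$.} In both cases, multiply $F$ by $\min\{1,\Lambda^{1/2}d_\mcM(\cdot,\bfx_0)\}$. This replaces $\log n$ by $\log\Lambda$ in the bounds on $\mcD(F)$. It affects only draws with an end in $B(\bfx_0,\Lambda^{-1/2})$, and with high probability there are at most $CN/\Lambda=CL$ of these. Lemma~\ref{lem:repair}, together with \eqref{count} in case (iii), gives both upper bounds.

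\smallskip
\emph{Upper bounds for $N>n^{1/3}$.} Now $\log n\asymp\log\Lambda$, so the map $F$ settles the sphere. By \eqref{compare} and \eqref{count}, it also settles case (iii) if $\kappa^2\ge\log n$. It remains to treat case (iii) when $L\le2\log n$. Recall that $\sigma=n^{-2/5}$.

Consider the draws with both ends in $S$. Call such a draw \emph{crowded} if one of its ends lies within $2\sigma$ of its other end, of an end of another such draw, or of the curve $\pi(\{r=1-2w\})$. By (A4), the expected number of crowded draws is at most
\[
C\big(Nw\sigma^2+N^2w^3\sigma^2+Nw\sigma\big)\le Cn^{-1/15}Nw^2 .
\]
Here we used $w\ge cn^{-1/3}$ and $Nw\le n^{2/3+o(1)}$. With high probability, there are thus at most $Nw^2/L=\Lambda^{1/3}$ crowded draws.

For each violated pair that is not crowded, choose an end in $S'$. Let $\psi$ be the sum of the spikes at these ends. Their supports are disjoint, lie in $S'$, and contain no other end of a draw with both ends in $S$. Set $F'=(1+\psi)F$. Each chosen end now has norm $4R$ and its partner has norm at most $2R$, so the pair is no longer violated. The other uncrowded draws with both ends in $S$ are unchanged. Draws with an end outside $S$ remain unviolated, since $F'=F$ outside $S'$ and $\Vert F'\Vert\ge2R$ on $S'$. Hence $V(F')\le\Lambda^{1/3}$. By \eqref{spikes} and \eqref{count},
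\[
\mcD(F')\le C\big(\mcD(F)+\mcD(\psi)\big)\le C\Big(w^{-1}+\log n+\frac{L\Lambda^{1/3}}{\log n}\Big)\le C\Lambda^{1/3}.
\]
An application of \eqref{compare} completes the proof.
\end{proof}

\section{Computational Scheme with Restarts}
Theorem~\ref{thm:embed} does not require a global minimizer. It requires only $\phi=O(E_n)$, a condition that the gradient flow preserves. In~\cite{JJL}, the scheme is run from several random initial guesses and the best result is kept. For a rich enough law of initial guesses, a number of runs independent of $n$ suffices.

\begin{prop}
Assume \textup{(A1)--(A4)}, and suppose that $\mcM$ embeds smoothly in $\mbR^m$. Let $F_1,\dots,F_J$ be independent samples from a fixed law with full support in $C^1(\mcM;\mbR^m)$. From each of them, run any procedure that does not increase $\phi$, and let $Y$ be the result of least potential. There are $T,p_0>0$, independent of $n$ and $J$, such that $\phi(Y)\le TE_n$ with probability at least $1-(1-p_0)^J$.
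\end{prop}

\begin{proof}
Fix a smooth embedding $F$ with $\Vert F(\bfx)-F(\bfx')\Vert\ge2Kd_\mcM(\bfx,\bfx')$. The maps $G$ with $\sup\Vert\nabla(G-F)\Vert<K$ form a nonempty open set, which has some probability $p_0>0$. They are uniformly Lipschitz and violate no pair. By \eqref{compare} and \eqref{sampled}, they satisfy $\phi(G)\le TE_n$ for a fixed $T$.
\end{proof}

An admissible law is that of a polynomial map of the ambient coordinates, with geometrically distributed degree and Gaussian coefficients. It requires no knowledge of $\mcM$. The constant $p_0$ depends on $\mcM$ and may be very small, so the proposition is not a claim of practical speed. It also does not cover the orthogonal projections used as initial guesses in~\cite{JJL}.

\section{Conclusion}
For well-spread data with symmetric neighborhoods, and under the conditions of Theorem~\ref{thm:embed}, a small number of one-sided remote constraints forces every configuration of low potential to approximate an embedding. For surfaces that do not embed in the plane, we found the exact order of the minimal potential, and it separates the sphere from all the others.

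Several questions remain. We have not shown that a single run of the flow from a random projection reaches low potential. At $q=d$, convergence in mean allows a vanishing fraction of outliers, and we do not know whether minimizers have any. For $q\le d-1$, which includes the default exponent when $d\ge3$, we have not decided whether minimizers can tear a ball. Asymmetric neighborhoods, and independent samples with a fixed number of neighbors, lie outside our assumptions.

\end{document}
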